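# Planning in Discounted Incentive Decision Processes with Independent Agents Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Incentive Decision Process (IDP), a principal pays a myopic agent to change its behavior without knowing how large the payment must be. Reddi and Brunskill reduced the IDP with one agent and one alternate action to an MDP of polynomial size. They suggested that this structure might also give efficient algorithms for $U$ such agents, of whom one can be approached per step. We study this problem with independent, static thresholds, an infinite horizon, and a discount factor that is part of the input. Exact planning is PSPACE-complete even if each agent has only four possible thresholds. Unconditionally, an optimal deterministic controller can need $2^{\Omega(U)}$ memory states. For normalized additive error there is a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. We also reduce the excess cost achievable in polynomial time from $O(DU\log K)$ to $O(D\log U\log K)$, where $K$ is the number of incentives and $D$ is the cost difference between the two actions.

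## 1 Introduction

Consider a utility that can call one household each evening and offer it a rebate for turning off the air conditioning. Each household has a fixed smallest rebate that it will accept, and the utility hears only yes or no. It must decide whom to call, how much to offer, and when to stop looking for a cheaper household.

With one household this is the simplest Incentive Decision Process (IDP) of Reddi and Brunskill [1]. Everything the principal has learned is summarized by an interval, so an MDP with $O(K^2)$ states gives an optimal policy. Section 8 of that paper raises the version with $U$ agents. It states that binary search comes within an additive $O(DU\log K)$ of the optimal cost and observes that the problem is a bandit superprocess. It then suggests that the structure of IDPs may permit efficient algorithms.

The suggestion is plausible, because the model leaves little room for complexity. The agents are independent, they never change, and they answer truthfully. An agent is specified by nothing more than a distribution on a line.

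We determine how far this structure helps when the horizon is infinite and the discount factor is part of the input. Our main result is that exact planning is PSPACE-complete, even with four possible thresholds per agent (Theorem 6.1). The same construction shows, with no complexity assumption, that the polynomial-size MDP of [1] has no analogue for many agents (Theorem 6.2).

The structure does help with approximation. An error of $\varepsilon D$ in the discounted average cost per step is achievable in polynomial time for each fixed $\varepsilon$. The optimal value cannot be estimated to this accuracy in time polynomial in $1/\varepsilon$ unless P = NP. Finally, the factor $U$ in the additive bound of [1] can be replaced by $\log U$ (Theorems 7.1 and 7.3).

## 2 Background

A *bandit superprocess* consists of independent finite MDPs, called arms, with nonnegative rewards. At each step the planner acts in one arm and the others stay frozen. Let $\gamma\in(0,1)$ be the discount factor and put $\eta=1-\gamma$. We multiply discounted sums by $\eta$, so that receiving $M$ forever has value $M$. If each arm has only one action per state, we have an *ordinary bandit*, and it is optimal to play an arm of largest Gittins index [7].

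Let $\varphi_u(M)$ be the optimal value of arm $u$ alone when the planner may at any time retire on $M\ge0$ per step. The right derivative of $\varphi_u$ is the distribution function of a random variable $\kappa_u\geq 0$, and $\varphi_u(M)=\mathbb E\max(\kappa_u,M)$. We take the $\kappa_u$ to be independent. The quantity $\mathbb E\max_u\kappa_u$ is the *Whittle integral*.

**Fact 2.1** (Whittle [18]; Brown and Smith [3]). *The optimal value of a bandit superprocess is at most its Whittle integral, with equality for an ordinary bandit.*

Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [15]. We allow shorter clauses, and may then assume that each literal occurs in at most two clauses. To arrange this, follow Tovey [16]. Replace each occurrence of a variable by a new innermost existential variable, and join the variable and its copies in a cycle of implications.

## 3 Related Work

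An IDP with one alternate action amounts to posting prices to a buyer whose value is fixed. Kleinberg and Leighton [9] found the minimax regret of that problem, and principal-agent bandits [14] treat regret with several actions. Our subject is instead the computation of a Bayes-optimal policy.

Finite-horizon POMDPs and restless bandits are PSPACE-hard [11, 12]. Savas, Gupta and Topcu [13] proved PSPACE-hardness for sequential incentive design with a worst-case objective, for an agent who moves through an MDP. These reductions encode a computation in the transitions. Our agents have no transitions, and their hidden types are independent.

Hadfield-Menell and Russell [8] survey planning for superprocesses. The closest hardness result that we know in the literature is that of Fu, Li and Liu [6], who showed that Pandora's box with nonobligatory inspection is NP-hard. That problem also has an approximation scheme [2, 6]. Chawla et al. [4] give approximation guarantees for a related problem with costly threshold queries. Hardness for other superprocesses does not transfer to IDPs, where the actions, their costs and their information content are all dictated by the prior.

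We borrow two ideas. Chen et al. [5] obtained a quadratic penalty from a second-order expansion to prove NP-hardness of a static pricing problem. Our algorithm uses Weitzman's search rule [17] and the capped values of Kleinberg, Waggoner and Weyl [10].

## 4 Multiple Agent IDP Model

There are $U\ge2$ agents. Each has a default action that costs the principal $c_2$ and an alternate action that costs $c_1$. The incentives are $0\le\delta_1<\dots<\delta_K$, with $K\ge2$ and $c_1+\delta_K<c_2$. Agent $u$ has a fixed hidden threshold $t_u\in\{\delta_1,\dots,\delta_K\}$, and the thresholds are independent.

At each step the principal offers one agent an incentive $\delta$. That agent accepts, and takes the alternate action for this step, exactly when $\delta\ge t_u$. All others take the default action. The costs, incentives, priors and $\gamma$ are given as rationals in binary.

It is convenient to count savings. Put $D=c_2-c_1$. Call $p=D-\delta$ the *price* of an offer and $v_u=D-t_u\in(0,D]$ the *value* of agent $u$. The saving $\rho_t$ at step $t$ is $p$ if $p\le v_u$, and $0$ otherwise. Define

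$$V^\pi=\eta\,\mathbb E\sum_{t\ge0}\gamma^t\rho_t,\qquad V^*=\max_\pi V^\pi .$$

The expected discounted cost of $\pi$ is $(Uc_2-V^\pi)/\eta$, so its *excess cost* is $(V^*-V^\pi)/\eta$.

A state records the values still possible for each agent. Its *floor* $f$ is the largest of the agents' least possible values. A *test* offers an agent one of its possible values other than the least. To *settle* is to collect $f$ forever.

An offer that is sure to be rejected is never optimal. Any other price that is not a possible value can be raised without changing what is learned. An offer that is sure to be accepted leaves the state unchanged, so if it is optimal once, then settling is optimal. Hence every optimal action begins an optimal *standard* policy, meaning a deterministic policy that makes some tests and then settles. Each test removes a possible value, so there are fewer than $UK$ tests.

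The next lemma tells us when the search is nearly over.

**Lemma 4.1.** *In a state with floor $f$, let*
$$\Gamma_u=\mathbb E(v_u-f)^+-\eta f\Pr(v_u\text{ takes its least possible value}).$$
*If every $\Gamma_u\le0$, settling is optimal. If only one $\Gamma_u$ is positive, and that agent has two possible values of which the lower is $f$, it is optimal to test it and then settle.*

*Proof.* For a standard policy, split $V^\pi-f=\mathbb E\sum_t\eta\gamma^t(\rho_t-f)$ according to the agent addressed. Let $\tau$ be the time at which $u$ is first tested. It is independent of $v_u$. If $\tau=\infty$, agent $u$ contributes at most $0$. Otherwise it contributes at most $\gamma^\tau(v_u-f)^+$, and at most $-\eta\gamma^\tau f$ when $v_u$ is least. Thus $V^\pi\le f+\sum_u\max(\Gamma_u,0)$. The stated policies attain this bound. □

## 5 Encoding a Game in a Multiple Agent IDP

We first define a game against chance and then build an IDP whose optimal policies must play it.

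A *loading game* has bins $0,\dots,m$ with $m\ge1$, targets $T_1,\dots,T_m\in\{2,6\}$, and moves $1,\dots,U$ made in order. Move $u$ has a weight $s_u\in\{2,6\}$ and is of one of two kinds.

- In a *choice move*, the player puts the weight in one of two given bins $k_u<k'_u$.
- In a *chance move*, the weight either lands in a given bin $k_u$ or is discarded. The player sees which.

The last move is a chance move. The player wins if each bin $k\ge1$ ends with load exactly $T_k$.

**Lemma 5.1.** *A quantified formula with $j$ universal variables can be turned in polynomial time into a loading game with $j+1$ chance moves, in which the player can always win exactly when the formula is true.*

*Proof.* Give each literal and each clause a bin with target 6. Give each universal variable $x$ a bin $C_x$ with target 2, and a chance move of weight 2 into $C_x$. The choice moves are as follows.

- Each variable has a *heavy* move of weight 6 between the bins of its two literals. The literal that receives the weight is read as true.
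- Each literal has three moves of weight 2 between its bin and another bin. The other bins are those of the clauses containing it, $C_x$ if the literal is $\neg x$ with $x$ universal, and bin 0 for any moves left over.
- Each clause has two moves of weight 2 between its bin and bin 0.

The game begins with one move per variable in quantifier order: the heavy move for an existential variable, and the chance move for a universal one. The other moves follow, and a chance move into bin 0 comes last.

The literal bins meet their targets exactly when every true literal sends its three light weights away and every false literal keeps its own. Given this, $C_x$ meets its target exactly when the truth value of $x$ records whether its chance weight landed. A clause bin can be brought to its target exactly when the clause has a true literal. □

Fix a loading game with $\chi$ chance moves. Let $\bar T_k=T_k+\dots+T_m$, and let $X_k$ be the final load of bins $k,\dots,m$ minus $\bar T_k$. The $X_k$ are even integers, and the player wins exactly when $X_1=\dots=X_m=0$.

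We use one agent for each move. Rare, very high values force the principal to visit the agents in order. A visit may leave one more test worth making later, whose Gittins index encodes a bin. The postponed tests delay one another, and under discounting the cost of these delays is a convex function of the loads. We cancel the linear part of that function and are left with $\sum_kX_k^2$.

**Scales.** Let $n=U+m$, let $C$ be a large absolute integer constant, and put
$$\theta=n^{-C},\qquad A=(2/\theta)^{\chi+2},\qquad \eta=A^{-2}.$$
The symbols $O^*,\Omega^*,\Theta^*$ hide powers of $n$ whose exponents do not depend on $C$. The last two denote positive quantities. We write $o(1)$ for $O^*(\theta)$, and take $C$ large enough for the finitely many comparisons below. Define
$$g_k=20+\frac km,\qquad b_u=1+\frac uU,\qquad h_u=(U+1-u)A,$$
$$r_u=1-\gamma^{s_u-1},\qquad d_u=\frac{g_{k_u}(1-\gamma^{s_u})}{r_u}.$$
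Then $r_u=(s_u-1)\eta+O(\eta^2)$ and $23\le d_u\le43$. We drop the subscript $u$ when it is clear.

**Agents.** A *chance agent* has values $1<b<d<h$, with
$$\Pr(v\ge b)=\theta,\qquad \Pr(v=h\mid v\ge b)=q:=\frac1{2\theta h},\qquad \Pr(v=d\mid b\le v\le d)=r.$$
A *choice agent* has values $1<d<h<h+\zeta$, with
$$\Pr(v=h+\zeta)=q:=\frac4h,\qquad \Pr(v=h\mid v\le h)=y,\qquad \Pr(v=d\mid v\le d)=r.$$
An agent's largest value is its *top*. Put $w_u=h_u\Pr(v_u\text{ is top})$, which is $1/2$ for a chance agent and $4$ for a choice agent. The available prices are all of these values, and we set $c_1=0$ and $c_2=D=(U+1)A$.

It remains to choose $y$ and $\zeta$. Their defining equations will be used in Lemma 5.4. Let $y$ solve the linear equation
$$\eta d\,(y+(1-y)r)+\gamma yh+\gamma^2(1-y)rd=g_{k'}\bigl(1-\gamma^s(1-y)\bigr).\tag{1}$$
Since $rd=g_k(1-\gamma^s)$, this gives
$$y=\Theta^*(\eta/A),\qquad y\,(h-g_{k'})=\eta s\,(g_{k'}-g_k)+O(\eta^2).\tag{2}$$
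For a chance agent let
$$R_u=\theta(\eta b+\gamma qh),\qquad \sigma_u=\gamma(1-\theta)+\gamma^2\theta(1-q).$$
For a choice agent let
$$R_u=\eta h\,(q+(1-q)y)+\gamma q(h+\zeta)+\gamma^2(1-q)yh,\qquad \sigma_u=\gamma(1-q)(1-y).$$
Put $S_u=\prod_{j\ge u}\sigma_j$, $Y_{U+1}=21$ and $Y_u=R_u+\sigma_uY_{u+1}$. For each choice agent, put $e_u=y_u/(1-y_u)$ and
$$\lambda_u=\frac1m\Bigl(\eta' s_u\sum_{k_u<k\le k'_u}\gamma^{\bar T_k}-e_u\sum_{k>k'_u}\gamma^{\bar T_k}\Bigr),\qquad\text{where }\eta'=\eta+\frac{\eta^2}2.\tag{3}$$
Finally, define $\zeta_u$ in decreasing order of $u$ by
$$\eta q\zeta=(1-q)y\bigl((\eta+\gamma^2)h-\gamma Y_{u+1}\bigr)-S_u\lambda_u.\tag{4}$$

**Lemma 5.2.** *The instance is computable in polynomial time, and $A^{-1/2}\le\zeta_u\le A^{1/2}$ for every choice agent.*

*Proof.* Each $Y_u$ and $\zeta_u$ is an affine function of $Y_{u+1}$ with explicit coefficients of polynomial bit length. This proves the first claim.

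For the second, use downward induction on $u$. The hypothesis gives $R_j=w_j+o(1)$ for $j>u$, so $Y_{u+1}=O^*(1)$. By (2) and (3),
$$\lambda_u=\eta s(g_{k'}-g_k)-y(21-g_{k'})+O^*(\eta^2)=y(h-21)+O^*(\eta^2).$$
Thus (4) becomes
$$\eta q\zeta=(1-q)y\,\bigl[h_u-Y_{u+1}-S_{u+1}(h_u-21)\bigr]+O^*(\eta^2).$$
Expanding $Y_{u+1}$ shows that the bracket equals
$$\sum_{j>u}\sigma_{u+1}\cdots\sigma_{j-1}\bigl(h_u(1-\sigma_j)-R_j\bigr).$$
The sum is nonempty because move $U$ is a chance move. Since $1-\sigma_j=w_j/h_j+O(\eta)$, its $j$th term is $w_j(h_u/h_j-1)+o(1)$, which lies between $1/(3U)$ and $5U$. Hence $\eta q\zeta=\Theta^*(\eta/A)$. So $\zeta=\Theta^*(1)$, which is in the required range. □

**Canonical policies.** A *canonical* policy is a deterministic policy of the following form.

1. In a first pass it visits agents $1,\dots,U$ in order. A chance agent is offered $b_u$, and then $h_u$ if it accepts. A choice agent is offered either $h_u$ or $h_u+\zeta_u$.
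2. Call an agent *residual* if its top has been ruled out but $d_u$ has not. In a second pass the policy offers each residual agent its price $d_u$, in any order, and then settles.
3. As soon as a price above 2 is accepted, both passes are abandoned. The accepting agent has at most one higher possible value. The policy tests that value, if there is one, and settles.

A state is *regular* if a canonical policy can reach it without any price above 2 being accepted. The central step is to show that the principal always loses by departing from this pattern.

**Lemma 5.3.** *In a regular state, every optimal action is one allowed by rules 1 and 2. The ending prescribed by rule 3 is optimal.*

*Proof.* We begin with rule 3 and apply Lemma 4.1.

Suppose that $u$ accepts a price above 2 in the first pass, so that $f\ge h_u\ge A$. Later agents have values below $f$. An earlier agent $j$ has $\mathbb E(v_j-f)^+=O(\eta)$ by (2). So $\Gamma_j<0$ for all $j\ne u$. If $u$ still has two possible values, the lower has probability $O^*(\eta)$, and $\Gamma_u\ge\zeta_u/2-O^*(\eta^2A)>0$.

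Suppose that $u$ accepts in the second pass, so that $f\ge23$. By (2), any other residual agent $j$ has
$$\mathbb E(v_j-f)^+\le\mathbb E(v_j-23)^+\le\eta\bigl(21s_j-23(s_j-1)+o(1)\bigr)<20\eta,$$
so $\Gamma_j<0$. If $h_u$ is still possible, it has probability $\Theta^*(1/A)$, and $\Gamma_u=\Theta^*(1)>0$. This proves the second statement.

Now fix a regular state. Its floor satisfies $1\le f\le2$. With $v^*=\max_uv_u$, maximizing value is the same as minimizing the *regret* $\mathbb E\sum_t\gamma^t(v^*-\rho_t)$, whose terms are nonnegative. A standard policy makes at most $3U$ tests, and $\gamma^{3U}=1-o(1)$.

Call an agent *live* if its top is still possible. The live agents, if there are any, are $i,\dots,U$ for some $i$. A live chance agent is *fresh* if it is untested, and *opened* if it has accepted $b_u$. Only agent $i$ can be opened. In that case we reset $w_i$ to its conditional value $1/(2\theta)\ge4$.

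Each agent exceeds its least possible value with probability at most $\theta$. Let the *baseline* be the outcome in which all agents take their least values. Let $E(j,x)$ be the outcome that differs from it only in that $v_j=x$. These have probabilities $1-o(1)$ and $(1-o(1))\Pr(v_j=x)$.

Let $J_j=1$ for a fresh chance agent and $J_j=0$ otherwise. Let $\bar M_j$ be the number of tests that a canonical policy gives agent $j$ on the baseline. This is 2 for a live choice agent or an opened agent, 1 for a fresh chance agent or a residual agent, and 0 for an agent of known value. Put
$$B=\sum_{j\text{ live}}w_j(j-i+J_j)+f\sum_j\bar M_j.$$
An opened agent contributes zero to the first sum, so $B=O^*(1)$.

*A canonical policy has regret at most $B+o(1)$.* The policy settles at $v^*$ unless two agents have values above 2 and $v^*$ is not a top. If $v^*$ is then some $d_j$, both agents have their $d$-values. This has probability $O^*(\eta^2)$ and costs $O(1/\eta)$. Otherwise $v^*$ is the value $h_j$ of a choice agent. This has probability $O^*(\theta\eta/A)$ and costs $O^*(A/\eta)$. The expected regret after settling is therefore $o(1)$.

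During the tests, the baseline contributes at most $f\sum_j\bar M_j$. The outcome $E(j,\text{top})$ contributes at most $w_j(j-i+J_j)+o(1)$. No regret arises when an opened agent has its top and that top equals $v^*$. On every other outcome we bound the regret during the tests by $3Uv^*$. The contribution of these outcomes to $\mathbb Ev^*$ is $o(1)$, because:

- those with $v^*\le2$ have probability at most $U\theta$;
- values above 2 that are not tops contribute $O^*(\eta)$;
- the top of an unopened agent contributes $O(U\theta)$, since a second agent must exceed its least value.

*An optimal policy starts canonically.* Let $\pi$ be an optimal standard policy. Its regret is at most $B+o(1)=O^*(1)$. Call the tests it makes on the baseline its *main line*. All of them are rejected there. We need two observations.

(i) The main line tests every live agent $j$, and tests every fresh chance agent at $b_j$. Otherwise $\pi$ would settle at $f$ on $E(j,\text{top})$ or on $E(j,b_j)$. Since a fresh agent has $b_j\ge f+1/U$, the regret would be $\Omega^*(\theta/\eta)$, which is too large.

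(ii) On $E(j,\text{top})$, the policy tests every live $j'<j$. Otherwise it would behave identically when $j'$ also has its top. That outcome has probability $\Omega^*(A^{-2})$, and $\pi$ would settle at least $A/2$ below $v^*$. The regret would be $\Omega^*(1/(A\eta))=\Omega^*(A)$, which is again too large.

Let $M_j$ be the number of main-line tests of agent $j$. For live $j$, let $\tau_j$ be the number of main-line tests before the first test of $j$, and let $I_j$ indicate that this first test has price at most $d_j$. Put $I_j=0$ for other agents. Let $\nu_j$ indicate that $d_j$ is possible but the main line never tests $j$ at a price at most $d_j$.

On the baseline, $\pi$ suffers $\sum_jM_j$ rejections. On $E(j,\text{top})$ it suffers at least $\max(\tau_j,j-i)$ rejections, by (ii). If $I_j=1$, it also spends a step there on an accepted price of at most 43. If $\nu_j=1$, then $j$ is not a fresh chance agent, by (i). In that case $\pi$ settles at $f$ on $E(j,d_j)$, which contributes at least $(1-o(1))\,21r_j/\eta>5$. Adding over these distinct outcomes, the regret is at least
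$$(1-o(1))\Bigl(B+\sum_{j\text{ live}}w_j\bigl(\tau_j-(j-i)\bigr)^++\sum_jx_j\Bigr),\tag{5}$$
where
$$x_j=w_j(I_j-J_j)+f(M_j-\bar M_j)+5\nu_j.$$
Agents of known value have $x_j=0$. The remaining cases are as follows.

| Agent | Main-line tests of the agent | Lower bound on $x_j$ |
|---|---|---|
| fresh chance | $b_j$ first | $0$ |
| fresh chance | another price first, so $M_j\ge2$ by (i) | $-\frac12+1$ |
| live choice, or opened | $d_j$ first | $4-2$ |
| live choice, or opened | a higher price first, $d_j$ later | $0$ |
| live choice, or opened | a higher price first, $d_j$ never | $-2+5$ |
| residual | $d_j$ first | $0$ |
| residual | $d_j$, but not first | $1$ |
| residual | $d_j$ never | $-2+5$ |

Every term added to $B$ in (5) is nonnegative. None can reach $1/2$, since the regret is at most $B+o(1)$. If there are live agents, it follows that $\tau_i=0$ and that the first test of $i$ obeys rule 1. If there are none, every residual agent is tested first at $d_j$, so the first action obeys rule 2. □

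A first pass can now be read as a strategy for the loading game. A chance weight lands when the agent accepts $b_u$. Offering $h_u$ to a choice agent selects bin $k_u$, and we write $z_u=0$. Offering $h_u+\zeta_u$ selects bin $k'_u$, and we write $z_u=1$. For chance agents put $z_u=e_u=\lambda_u=0$.

**Lemma 5.4.** *One can compute in polynomial time numbers $V_0$ and $\mu=\Omega^*(A^{-5})$ with the following properties. A strategy that always wins is played by some canonical policy of value at least $V_0-\mu$. A canonical policy whose strategy can lose has value at most $V_0-3\mu$.*

*Proof.* For a residual agent $u$ whose weight went to bin $k$, put $G_u=g_k$ and $\beta_u=\gamma^{s_u}(1+e_u)^{-z_u}$. Offering $d_u$, and continuing with value $V'$ after a rejection, is worth
$$G_u(1-\beta_u)+\beta_uV'.$$
For $z_u=0$ this is the definition of $d_u$, and for $z_u=1$ it is (1). Putting $u$ immediately before $j$ rather than immediately after gains $(1-\beta_u)(1-\beta_j)(G_u-G_j)$. So the best second pass goes in decreasing order of $G_u$, and we assume this order. Its value is
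$$21-Q_{U+1},\qquad\text{where }Q_{U+1}=\int_f^{21}\prod_{u\text{ residual}:\,G_u>x}\beta_u\,dx$$
and $f$ is the floor after the first pass.

Write the value on reaching agent $u$ in the first pass as $Y_u-S_uQ_u$, where $Q_u$ depends on the history. For a chance agent, the definitions of $R_u$ and $\sigma_u$ show that $Q_u$ is the expectation of $Q_{u+1}$ when the weight lands with probability
$$\theta_u=\gamma^2\theta(1-q_u)/\sigma_u\in[\theta/2,\theta].$$
For a choice agent with $z_u=0$, they give $Q_u=Q_{u+1}$. With $z_u=1$, the value is
$$q(h+\zeta)+\gamma(1-q)(Y_{u+1}-S_{u+1}Q_{u+1}).$$
Equation (4) says exactly that $q(h+\zeta)+\gamma(1-q)Y_{u+1}=Y_u-S_u\lambda_u$. Hence $Q_u=\lambda_u+(1+e_u)Q_{u+1}$.

Let $\mathbb E$ now refer to the game in which the chance weights land independently with probabilities $\theta_u$. Unrolling the recursion, and using $\lambda_u=O^*(\eta)$ and $e_u=O^*(\eta/A)$, we obtain
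$$Q_1=\mathbb E\Bigl[\sum_uz_u\lambda_u+Q_{U+1}\prod_u(1+e_u)^{z_u}\Bigr]+O^*(\eta^2/A).\tag{6}$$

Move the product inside the integral. The range $(f,20)$ contributes $(20-f)\gamma^L$, where $L$ is the total weight placed. This depends only on the chance moves. On $(g_{k-1},g_k)$, an interval of length $1/m$, the integrand is
$$\gamma^{\bar T_k+X_k}\prod_{u:\,k'_u<k}(1+e_u)^{z_u}
=\gamma^{\bar T_k}\Bigl(1-\eta'X_k+\sum_{u:\,k'_u<k}z_ue_u\Bigr)+\frac{\eta^2}2X_k^2+O^*(\eta^2/A).$$
Here $X_k=X_k^0+\sum_{u:\,k_u<k\le k'_u}s_uz_u$, where $X_k^0$ depends only on the chance moves. Sum the first term on the right over $k$ and divide by $m$. By (3), the coefficient of $z_u$ is $-\lambda_u$, which cancels the first sum in (6). Therefore the policy has value
$$V_0-\frac{S_1\eta^2}{2m}\Bigl(\mathbb E\sum_kX_k^2+O^*(1/A)\Bigr),\tag{7}$$
where
$$V_0=Y_1-S_1\,\mathbb E\Bigl[(20-f)\gamma^L+\frac1m\sum_k\gamma^{\bar T_k}(1-\eta'X^0_k)\Bigr].$$
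The number $V_0$ does not depend on the policy. It is computable in polynomial time by conditioning on the last chance weight to land, which determines $f$.

Put $\mu=S_1\eta^2(\theta/2)^\chi/(2m)$. By the choice of $A$, the term $O^*(1/A)$ in (7) is at most $(\theta/2)^\chi$ in absolute value. A strategy that always wins has $\mathbb E\sum_kX_k^2=0$. Any other strategy has $\mathbb E\sum_kX_k^2\ge4(\theta/2)^\chi$. □

## 6 Exact Planning

We can now prove the main result.

**Theorem 6.1.** *Given a discounted IDP with independent agents as in Section 4 and a rational number, it is PSPACE-complete to decide whether the optimal expected cost is at most that number. This holds even when each agent has four possible thresholds.*

*Proof.* By Lemma 5.3, some canonical policy is optimal in the instance of Section 5. By Lemmas 5.1 and 5.4, $V^*\ge V_0-2\mu$ exactly when the formula is true. This proves hardness.

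For membership, let $P(s)$ be the prior probability that the values are consistent with state $s$, and put $F(s)=P(s)V^*(s)$. Then $F(s)$ is the larger of $P(s)f$ and the maximum over tests of
$$\eta p\,P(s_{\rm accept})+\gamma F(s_{\rm accept})+\gamma F(s_{\rm reject}).$$
The recursion has depth less than $UK$, and its numbers have a common denominator of polynomial length. Depth-first evaluation takes polynomial space. □

This leaves open whether a small MDP for the problem might exist but be hard to find. A *deterministic controller* has a set of memory states. Its current state determines its offer and, together with the response, its next state. An exact reformulation in the manner of [1], whose state is updated from offers and responses, yields an optimal controller with as many states as the MDP.

**Theorem 6.2.** *There are instances with four possible thresholds per agent in which every optimal deterministic controller has $2^{\Omega(U)}$ states. Moreover, if all instances with four possible thresholds per agent have optimal policies computed by polynomial-size circuits, then $\mathrm{PSPACE}=\Sigma_2^p$.*

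*Proof.* Apply the construction to the true formula
$$\forall x_1\cdots\forall x_j\,\exists x'_1\cdots\exists x'_j\ \bigwedge_i(x_i\vee\neg x'_i)\wedge(\neg x_i\vee x'_i),$$
for which $U=O(j)$. By Lemmas 5.3 and 5.4, an optimal controller plays a strategy that always wins.

The visits to the first $j$ agents can end in $2^j$ ways without a price above 2 being accepted, one for each assignment $x$. Each has positive probability. If the next $j$ offers are rejected, those offers must spell out $x'=x$. So the $2^j$ histories lead to distinct memory states.

Under the hypothesis of the second statement, a formula is true exactly when there exists a small circuit whose first pass is canonical and wins for all chance outcomes. This is a $\Sigma_2^p$ condition. □

## 7 Approximate Planning

Since $0\le V^\pi\le D$, we call a policy *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon D$. Our construction limits how the running time can depend on $\varepsilon$.

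**Theorem 7.1.** *Unless P = NP, no algorithm estimates $V^*$ within $\varepsilon D$ in time polynomial in the input size and $1/\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\varepsilon$-optimal policy can be constructed and run in such time per step. Both statements hold with four possible thresholds per agent.*

*Proof.* Start from a formula with no universal variables, whose truth is NP-hard to decide. Then $\chi=1$, so $A$, $D$, $1/\eta$ and $1/\mu$ are polynomial in $n$. Take $\varepsilon=\mu/(2D)$. An estimate of $V^*$ within $\varepsilon D$ decides the formula.

An $\varepsilon$-optimal policy has value at least $V_0-\frac32\mu$ if the formula is true, and at most $V_0-3\mu$ otherwise. Polynomially many simulations of length $O(\eta^{-1}\log(1/\varepsilon))$ distinguish these cases with high probability. □

To obtain algorithms, we compare the IDP with a *revealing problem*. There, the first step spent on an agent *inspects* it, saving nothing and revealing $v_u$. Each later step on that agent saves $v_u$. This is an ordinary bandit. Let $W$ be its optimal value.

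The index of an uninspected agent is the solution $G_u$ of $G_u=\gamma\,\mathbb E\max(v_u,G_u)$. Number the agents so that $G_1\ge\dots\ge G_U$. The optimal *index policy* inspects them in order and stops before $u$ if some inspected value is at least $G_u$. It then collects the best inspected value forever [7, 17].

**Lemma 7.2.** *$V^*\le W+\eta D$.*

*Proof.* Consider one IDP agent, with retirement on $M$, under a deterministic policy. Let $\tau$ be the first time it offers a price above $M$ when all earlier offers have been accepted. If $\tau=\infty$, its value is at most $M$. Otherwise its gain over $M$ is at most $\gamma^\tau(v_u-M)$ when $v_u>M$. When $v_u\le M$, some offer is rejected by time $\tau$, and the gain is at most $-\eta\gamma^\tau M$. Hence
$$\varphi_u(M)\le\max\bigl(M,\ \mathbb E\max(v_u,\gamma M)\bigr).$$
The right side is the retirement function of a revealing arm with value $v_u/\gamma$.

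The Whittle integral equals $\mathbb E\,\varphi_u(\max_{j\ne u}\kappa_j)$ for every $u$. So replacing the agents by these arms, one at a time, cannot decrease it. Fact 2.1 gives $V^*\le W/\gamma$, and thus $V^*-W\le\eta V^*\le\eta D$. □

Imitating every inspection by a binary search would take up to $U\log K$ steps. We instead dismiss almost every agent with a single offer.

**Theorem 7.3.** *For discounted IDPs with independent agents as in Section 4:*

*(a) A policy with excess cost at most $D\bigl(2+(2+\ln U)\lceil\log_2K\rceil\bigr)$ can be computed in polynomial time.*

*(b) For $0<\varepsilon<1/2$, an $\varepsilon$-optimal policy and an estimate of $V^*$ within $\varepsilon D$ can be computed in time $(UK)^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Fix $\alpha\in(0,1)$. Give agent $u$ the *key* $(\min(v_u,G_u),-u)$, and order keys lexicographically. Among the at most $UK$ possible keys, let $\xi$ be the largest with $\Pr(\text{all keys}<\xi)\le\alpha$. Call an agent *marked* if its key is at least $\xi$.

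By maximality, $\Pr(\text{all keys}\le\xi)>\alpha$. By independence, the expected number of keys above $\xi$ is therefore at most $\ln(1/\alpha)$. Only one agent can have key $\xi$, so the expected number of marked agents is at most $1+\ln(1/\alpha)$.

Call $u$ *eligible* if $(G_u,-u)\ge\xi$. The eligible agents form a prefix of the order, and this prefix contains all marked agents. Visit them in order, stopping before $u$ if a marked agent already seen has value at least $G_u$. At each visit, one offer decides whether the agent is marked. If it is, find its value by binary search. At the end, collect the best marked value found forever. The procedure *fails* if nobody is marked, which has probability at most $\alpha$.

Suppose that somebody is marked. If $u$ is eligible and some $j<u$ has $v_j\ge G_u$, then $j$ is marked. If $u$ is ineligible, every marked $j$ has $j<u$ and $v_j\ge G_u$. So the procedure visits exactly the agents that the index policy inspects, and at least one of them is marked.

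Let $l$ be the last inspected agent. Every $j<l$ has $v_j<G_l\le G_j$, so the inspected agent with the largest key also has the largest value. That agent is marked. The procedure therefore ends with the same value as the index policy. If it takes $Z$ additional steps, it loses at most $\eta DZ$.

For (a), take $\alpha=1/U$. On failure, restart and imitate the index policy with a binary search for each inspection. A failed run takes at most $U(1+\lceil\log_2K\rceil)$ steps in all. Thus
$$\mathbb EZ\le(1+\ln U)\lceil\log_2K\rceil+1+\lceil\log_2K\rceil.$$
By Lemma 7.2, the excess cost is at most $D(1+\mathbb EZ)$.

For (b), it suffices to achieve error $O(\varepsilon)D$. Suppose first that $\eta\le\varepsilon/\log^2(1/\varepsilon)$. Round values down to multiples of $\varepsilon D$, which lowers $W$ by at most $\varepsilon D$. Run the procedure on the rounded values with $\alpha=\varepsilon$, acting arbitrarily on failure. An offer of a rounded value is implemented by the least available price that is no smaller. The binary searches take $O(\log^2(1/\varepsilon))$ steps in expectation. By Lemma 7.2, both the policy's value and the value of the rounded revealing problem are within $O(\varepsilon)D$ of $V^*$. The latter is computable by backward induction on the position in the order and the best value seen.

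If $\eta$ is larger, the steps after $H=\lceil\eta^{-1}\ln(1/\varepsilon)\rceil=O(\varepsilon^{-1}\log^3(1/\varepsilon))$ are worth at most $\varepsilon D$. Optimize the first $H$ steps by backward induction over the at most $(2UK)^H$ histories. □

## 8 Discussion and Extensions

**Fewer thresholds:** With two possible thresholds, each agent admits only one test. Standard policies are then policies for an ordinary bandit with an additional constant arm that pays the floor, so the index rule solves the problem in polynomial time. Four possible thresholds give PSPACE-completeness. We do not know the complexity for three.

**Precision:** Our reduction uses a discount factor close to 1, and its PSPACE-hard instances have an exponentially small gap. At inverse-polynomial precision we have proved only NP-hardness. It is also open whether excess cost $O(D)$ can be achieved in polynomial time.

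**Other directions:** The lower bounds apply to any extension that contains the model of Section 4, including correlated agents and several alternate actions per agent. The undiscounted finite-horizon problem needs a separate argument, since Lemma 5.4 relies on the product form that discounting provides.

## 9 Conclusion

The interval structure that makes a single-agent IDP easy does not give a small exact model when many agents compete for one offer per step. With independent, static agents and a discount factor given as input, four possible thresholds per agent make exact planning PSPACE-complete and force optimal deterministic controllers to have exponentially many states. The structure does yield an additive approximation scheme, and a polynomial-time policy whose excess cost grows only logarithmically with the number of agents.
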